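\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks
\title{\textbf{Private versus Missing Demographic Data:\\ Equivalent for Auditing, Not for Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An institution that cannot collect a sensitive attribute from everyone may ask for $\eps$-locally private reports, or it may obtain the true attribute from a few people. We compare these two resources for all problems at once, up to logarithmic factors. When every group has probability bounded below given the non-sensitive data, $n$ reports are worth $\eps^2n$ true attributes for estimating any target in any metric, even if the reports are collected interactively. For learning non-discriminatory predictors the rate is different. Every learner that uses $m$ true attributes can be converted into one that uses $\tilde O(m/(\alpha\eps^2))$ reports, with comparable discrimination and about $\alpha$ more error, and the factor $1/\alpha$ is necessary.
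\end{abstract}

\section{Introduction}

To check that a model treats demographic groups equally, one needs information about who belongs to which group. This information is usually incomplete. Consider a lender that holds the financial histories and repayment outcomes of its customers, but not their race. It could ask every customer for a randomized answer that protects their privacy. It could instead pay for a small survey in which race is recorded exactly. Before choosing, the lender would like to know how large a survey the randomized answers replace. The answer should hold for analyses that have not been designed yet.

Mozannar, Ohannessian and Srebro \cite{mos} analyzed one fair learning algorithm under both kinds of data. Their two upper bounds have the same shape, which led them to read the privacy level as setting an effective number of labeled samples. A resemblance between upper bounds does not show that the two resources have the same power. In particular, it says nothing about methods that exploit structure in the population and beat uniform convergence. There is also an obstacle to any general reduction: privacy prevents us from turning reports into correctly labeled individuals.

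We determine when this reading is correct. In the summary below, each group has at least constant probability given the non-sensitive data.

\begin{itemize}[leftmargin=*]
\item For every family of distributions, every target and every metric, $n$ private reports and $\eps^2 n$ true attributes give the same minimax risk, up to logarithmic factors in the sample size and the risk. One fixed non-interactive mechanism attains this rate and no fully interactive protocol improves on it. This covers auditing a whole class of predictors simultaneously and learning proxies. The main step is a general theorem showing that the less noisy order of information theory controls every metric loss. (Section \ref{sec:audit})
\item We convert any fair learner that uses $m$ true attributes into one that uses $\tilde O(m/(\alpha\eps^2))$ reports. Its error grows by $\alpha$ and its discrimination by a factor of two, apart from additive terms that are made small at logarithmic cost. (Section \ref{sec:learn})
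\item We show that the factor $1/\alpha$ cannot be avoided. In the worst case over fair learning problems, $n$ reports are worth only $\tilde\Theta(\alpha\eps^2n)$ true attributes. (Section \ref{sec:lower})
\end{itemize}

The difference has a simple source. An auditor approximates a fixed feature of the population. A learner may choose among many good predictors, and it can profit from knowing a lot about a few people rather than a little about everyone.

\section{Related Work}

We measure discrimination by equalized odds \cite{hps}, whose sample complexity was studied in \cite{wgos}. Fair learning with noisy or private attributes is treated in \cite{lamy,akm,mos,celis}, and under central differential privacy in \cite{jag}. These works analyze particular algorithms. Hou and Zhang \cite{hz} give minimax rates for the cost of lacking the attribute at prediction time. Proxies that suffice for a class of predictors are studied in \cite{diana}.

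That local privacy shrinks a sample from $n$ to at most about $\eps^2n$ has been shown for many problems \cite{djw,rs}, in some cases under full interactivity \cite{dr}. Full interactivity needs separate attention because it can be exponentially more powerful than sequential interactivity \cite{jmr}. For one-bit inputs, Kairouz, Oh and Viswanath \cite{kov} proved that randomized response is optimal among all interactive protocols. Our Lemma \ref{lem:back} builds on their decomposition into extreme points.

The closest technical work concerns the comparison of channels. An experiment is better than another for all losses exactly when it can simulate it \cite{blackwell}. The less noisy order \cite{km} is strictly weaker. Makur and Polyanskiy \cite{mp} characterize it by $\chi^2$-divergence, and Polyanskiy and Wu \cite{pw} relate contraction to domination by an erasure channel. Hirche \cite{hirche} studies related quantum orders through unbiased estimators of smaller variance. Comparisons of this type handle tests and quadratic losses, and we use them as a starting point. To our knowledge, no comparison of minimax risks under arbitrary metrics had been derived from the less noisy order.

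We borrow several tools. Unbiased correction of label noise appears in \cite{ndrt,vrw}. The induction in Lemma \ref{lem:forward} is the usual tensorization of hypercontractivity \cite{odonnell}. The proof of Theorem \ref{thm:compare} spends an information budget as in correlation rounding \cite{rt}, and its repeated posterior resampling is in the spirit of \cite{mnsz}.

\section{Problem Formulation}

Individuals are independent draws $(X,Y,A)\sim P$, with features $X\in\X$, outcome $Y\in\{0,1\}$ and attribute $A\in\A=\{0,\dots,k-1\}$, $k\ge2$. We take $\X$ finite, but no bound depends on its size. Throughout, $0<\eps\le1$.

A predictor is a function $h:\X\to[0,1]$ giving the probability of predicting $1$. Let $\gamma_{ya}(h)=\E[h(X)\mid Y=y,A=a]$, where we assume that these events have positive probability, and let
\[
\err(h)=\E\big[(1-Y)h(X)+Y(1-h(X))\big],\qquad \disc(h)=\max_{y,a}|\gamma_{ya}(h)-\gamma_{y0}(h)|.
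\]
We use the same formulas for real-valued $h$.

The pair $W=(X,Y)$ is public. A procedure \emph{uses $m$ labels} if it sees $m$ complete records $(W,A)$. Every procedure may also see a finite number of additional records containing only $W$, which we do not count. We write $\W$ for all the public data.

\begin{definition}[Private protocol]
An analyst who sees $\W$ questions $n$ randomly drawn individuals. In each round the analyst chooses one of them and a question, based on everything seen so far. The answer depends on that individual's attribute, their own coins and the history. Individuals may be questioned repeatedly. The protocol is \emph{$\eps$-private} if, for every $\W$, changing one attribute changes the probability of each transcript by a factor of at most $e^\eps$. The set of transcripts is countable.
\end{definition}

Our positive results need only the \emph{unary report} \cite{djw}. The individual writes $A$ as an indicator vector in $\{0,1\}^k$, flips each bit independently with probability $\bar\pi=1/(1+e^{\eps/2})$, and releases the result $Z$. This is $\eps$-private.

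\begin{definition}[Overlap]
$P$ has overlap $\tau>0$ if $P(A=a\mid W)\ge\tau$ almost surely for all $a$.
\end{definition}

Section \ref{sec:discussion} explains why overlap is needed in general and when it can be dropped.

\begin{definition}[Estimation problem]
An estimation problem consists of a family $\PC$ of distributions, a compact pseudometric space $(\MC,d)$ of diameter at most $1$, and a target $\theta:\PC\to\MC$. The risk of a possibly randomized estimator $\hat\theta$ is $\sup_{P\in\PC}\E_P\,d(\hat\theta,\theta(P))$.
\end{definition}

Our main example is the \emph{uniform audit} of a class $\HC\subseteq\{0,1\}^\X$. Here $\theta(P)$ lists $\gamma_{ya}(h)$ for all $y$, $a$ and $h\in\HC$, and $d$ is the largest difference between entries. The family $\PC$ can express any prior knowledge, such as smoothness or sparsity.

\section{Auditing under Every Metric}\label{sec:audit}

\begin{theorem}\label{thm:audit}
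Fix an estimation problem, $r\in(0,1/2]$ and an integer $m\ge1$. Let $L=\lceil\log_2(m\ln k/r^2)\rceil$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose every $P\in\PC$ has overlap $\tau$. If risk $r$ is attainable with $m$ labels, then risk $(2L+2)r$ is attainable with $Lm\lceil 11/(\tau\eps^2)\rceil$ unary reports.
\item If risk $r$ is attainable with an $\eps$-private protocol on $n\le m/\eps^2$ individuals, then risk $(2L+2)r$ is attainable with $6Lm$ labels.
\end{enumerate}
\end{theorem}

Thus an upper bound proved with true attributes yields a private one. A lower bound proved with true attributes and free public data yields one against all interactive protocols. The proof first transfers real-valued statistics and then passes to arbitrary metrics.

\subsection{Step 1: Transferring a Statistic}

Decode a unary report $Z$ as the vector $V\in\mathbb R^k$ given by
\[
V(a)=v_a+\frac1k\Big(1-\sum_{a'}v_{a'}\Big),\qquad v_a=\frac{Z_a-\bar\pi}{1-2\bar\pi}.
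\]
Its entries sum to $1$, and its mean given $A$ is the indicator vector of $A$. Split $bm$ reporting individuals into blocks $I_1,\dots,I_m$ of size $b$. For a real function $f$ of $m$ labeled records, define
\begin{equation}\label{eq:lift}
\hat f=b^{-m}\sum_{i_1\in I_1,\dots,i_m\in I_m}\ \sum_{a_1,\dots,a_m} f\big((W_{i_1},a_1),\dots,(W_{i_m},a_m)\big)\prod_{l=1}^mV_{i_l}(a_l).
\end{equation}
Any additional public records are passed to $f$ unchanged. Let $S$ consist of one uniformly chosen individual from each block, together with their true attribute. Then $S\sim P^m$.

\begin{lemma}\label{lem:forward}
Let $P$ have overlap $\tau$, let $q\ge2$, and suppose $\omega:=11(q-1)/(b\tau\eps^2)\le1$. Then $\E[\hat f\mid\W]=\E[f(S)\mid\W]$ and
\[
\E\big[|\hat f|^q\mid\W\big]^{2/q}\le\E[f(S)\mid\W]^2+\omega\,\Var(f(S)\mid\W).
\]
\end{lemma}

The opposite direction requires no assumption on $P$.

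\begin{lemma}\label{lem:back}
Let $T$ be the transcript of an $\eps$-private protocol. Fix $\W$, and let $O$ be obtained by revealing each of the $n$ attributes independently with probability $\eps^2$. For every bounded $f$ there is a function $\check f$ such that, for every $\mathbf a\in\A^n$,
\[
\E[\check f(O)\mid\mathbf a]=\E[f(T)\mid\mathbf a],\qquad \E[\check f(O)^2\mid\mathbf a]\le\E[f(T)^2\mid\mathbf a].
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:audit}.

An \emph{experiment} $E$ is a discrete observation whose law is determined by $P\in\PC$. For a finitely supported prior $\pi$ on $\PC$, let $\pi E$ be the marginal law of $E$. We say that $E$ is \emph{less noisy} than $F$ if $\KL(\pi E\|\pi'E)\ge\KL(\pi F\|\pi'F)$ for all such $\pi,\pi'$.

Suppose that every bounded statistic of $F$ has a counterpart computed from $E$, with the same mean and no larger second moment under every $P\in\PC$. Then $E$ is less noisy than $F$. Indeed, as in \cite{mp}, the first identity below compares the $\chi^2$-divergences of all mixtures, and the second passes to $\KL$:
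\begin{equation}\label{eq:ln}
1+\chi^2(\mu\|\nu)=\sup_{f\text{ bounded}}\big(2\E_\mu f-\E_\nu f^2\big),\qquad
\KL(\mu\|\nu)=\int_0^1\chi^2\big(\mu\,\|\,(1-u)\mu+u\nu\big)\frac{du}{u}.
\end{equation}

\subsection{Step 2: From Statistics to Metrics}

A signed combination such as \eqref{eq:lift} has no meaning in a metric space. One could test each point of a net of $\MC$ and take a union bound. That multiplies the sample size by the metric entropy of $\MC$, which for a uniform audit grows with the complexity of $\HC$. The next theorem avoids this. It applies to any pair of experiments.

\begin{theorem}\label{thm:compare}
Let $E$ be a finite-valued experiment that is less noisy than $F$. Let $G_0$ be a finite-valued function of $F$ such that $I(J;F\mid G_0)\le M$ whenever the distribution $J\in\PC$ is drawn from a finitely supported prior. If risk $r$ is attainable from $F$, then for all integers $j,t\ge0$ the risk
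\[
(2t+1)\,r+\sqrt{\frac{M}{2\binom{j+t}{t}}}
\]
is attainable from $G_0$ and $j$ independent copies of $E$.
\end{theorem}

The proof tracks how much information is still needed to describe the target at each accuracy. One more copy of $E$ reduces this amount by at least the amount needed at a slightly worse accuracy.

\begin{proof}
Draw $J$ from a finitely supported prior, and let $G_j=(G_0,E_1,\dots,E_j)$. Define
\[
R_j(t)=\inf\big\{I(J;U\mid G_j)\ :\ \E\,d(U,\theta(J))\le(2t+1)r\big\},
\]
where $U\in\MC$ is any randomized function of $(J,G_j)$. These numbers are finite, since $U=\theta(J)$ is allowed. Taking $U$ to be the given estimator, run on the copy of $F$ that produced $G_0$, shows that $R_0(0)\le M$. We claim that
\begin{equation}\label{eq:pascal}
R_j(t)\ \ge\ R_{j+1}(t)+R_j(t+1).
\end{equation}

Let $U$ be feasible for $R_j(t)$. Draw $E_{j+1}$ and a fresh copy $F'$ of $F$, independently of $(U,G_j)$ given $J$. Since $I(E_{j+1};U\mid J,G_j)=0$, the chain rule gives
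\[
I(J;U\mid G_j)=I(J;U\mid G_{j+1})+I(E_{j+1};U\mid G_j).
\]
The first term on the right is at least $R_{j+1}(t)$. For the second, let $\pi$ be the posterior of $J$ given $(U,G_j)$, and $\pi'$ its posterior given $G_j$. Then
\[
I(E_{j+1};U\mid G_j)=\E\,\KL(\pi E\|\pi'E)\ge\E\,\KL(\pi F\|\pi'F)=I(F';U\mid G_j).
\]
Let $\hat\theta$ be the given estimator run on $F'$. Using fresh randomness, draw $J'$ from the posterior of $J$ given $(G_j,F')$. The tuples $(J',G_j,F',\hat\theta)$ and $(J,G_j,F',\hat\theta)$ have the same law, so
\[
\E\,d(U,\theta(J'))\le\E\,d(U,\theta(J))+\E\,d(\theta(J),\hat\theta)+\E\,d(\hat\theta,\theta(J'))\le(2t+3)r.
\]
Because $(J',G_j)$ has the law of $(J,G_j)$, the conditional law of $U$ given $(J',G_j)$ is feasible for $R_j(t+1)$. By data processing,
\[
I(F';U\mid G_j)\ge I(J';U\mid G_j)\ge R_j(t+1).
\]
This proves \eqref{eq:pascal}.

Iterating \eqref{eq:pascal} with Pascal's rule gives $R_0(0)\ge\sum_{t=0}^N\binom Nt R_{N-t}(t)$ for every $N$. All terms are nonnegative, so $R_j(t)\le M/\binom{j+t}t$.

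Given a feasible $U$, let the estimator draw $\tilde U$ from the conditional law of $U$ given $G_j$. The divergence of the law of $(J,G_j,U)$ from that of $(J,G_j,\tilde U)$ is $I(J;U\mid G_j)$. Since $d\le1$, Pinsker's inequality gives
\[
\E\,d(\tilde U,\theta(J))\le(2t+1)r+\sqrt{I(J;U\mid G_j)/2}.
\]
Taking the infimum over $U$ bounds the Bayes risk as claimed, for every finitely supported prior.

It remains to remove the prior. Since $G_j$ is finite-valued and $\MC$ is compact, the randomized estimators form a compact convex set in the weak topology. The expected loss under each $P$ is continuous and affine on this set. The minimax theorem therefore gives an estimator meeting the bound on any finite subset of $\PC$. By compactness, some estimator meets it on all of $\PC$.
\end{proof}

Theorem \ref{thm:audit} follows by taking $G_0$ to be public data, $M=m\ln k$ and $j=t=L$. The accounting is in Appendix \ref{app:audit}. Other choices trade samples for accuracy: for any fixed $t\ge1$, risk $(2t+2)r$ is reached with $j=O((M/r^2)^{1/t})$.

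\section{Converting Fair Learners}\label{sec:learn}

Theorem \ref{thm:audit} already covers learners that rest on a uniform audit. Suppose all $\gamma_{ya}(h)$, $h\in\HC$, are estimated within $r$. Minimize the error, which depends only on public data, over mixtures from $\HC$ with estimated discrimination at most $2r$. Every exactly fair mixture is feasible, and the result has discrimination at most $4r$.

A general learner need not estimate any fixed target, so it calls for a different argument. Let $h_S$ denote its output on a labeled sample $S$.

\subsection{The Conversion}

For a parameter $\alpha\in(0,1]$, we proceed as follows at each $x$.
\begin{enumerate}[leftmargin=*]
\item Apply \eqref{eq:lift} to the function $S\mapsto h_S(x)$, obtaining a real number $\hat h(x)$.
\item Shrink it toward $1/2$ by setting $g(x)=(\hat h(x)+\alpha)/(1+2\alpha)$.
\item Let $\tilde h(x)$ be the point of $[0,1]$ nearest to $g(x)$.
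\end{enumerate}
The predictor $\tilde h$ uses no demographic information at test time.

\begin{theorem}\label{thm:learn}
Let $\alpha,\beta\in(0,1]$, and consider any learner that uses $m$ labels. With
\[
n=m\left\lceil\frac{11\log_2(2k/\beta)}{\alpha\tau\eps^2}\right\rceil
\]
unary reports, the converted learner satisfies, for every $P$ with overlap $\tau$,
\[
\E\,\err(\tilde h)\le\E\,\err(h_S)+\alpha+\beta/4,\qquad
\E\,\disc(\tilde h)\le2\sqrt{\E\,\disc(h_S)^2}+\beta.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The error and the differences $\gamma_{ya}-\gamma_{y0}$ are affine in the predictor, so Lemma \ref{lem:forward} controls them for $\hat h$. However, $\hat h$ leaves $[0,1]$, and truncating it can create discrimination. Shrinking first costs $\alpha$ in error and creates no discrimination. After shrinking, the higher moments in Lemma \ref{lem:forward} make the effect of truncation exponentially small. The full proof is in Appendix \ref{app:learn}.
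\end{proof}

\subsection{The Factor $1/\alpha$ Is Necessary}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $0<\alpha\le1/16$, $m\ge4$ and $\ell=\ln(8/\alpha)$. There is a family of distributions with a binary attribute, overlap $1/4$ and a common law of $(X,Y)$ for which the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A learner that uses $m$ labels achieves $\E\,\err\le3\alpha/2$ and $\sqrt{\E\,\disc^2}\le64\alpha/\sqrt m$ on every member.
\item Let $\zeta\in(0,1]$, $\eps\le\zeta/\ell$ and $n\le\zeta^2m/(\alpha\eps^2\ell)$. If a learner runs an $\eps$-private protocol on $n$ individuals and has $\E\,\disc\le\alpha/4$ on every member, then on some member
\[
\E\,\err\ge\min\left\{\frac1{18},\ \frac{\alpha}{72\zeta}\right\}.
\]
This holds even if the predictor receives an $\eps$-private report from each test individual.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
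The accurate prediction carries a disparity of size $\alpha$. It can be offset by accepting people from small cells of the population that lean toward the other group, if one knows which cells those are. The labels give solid evidence about a fraction of order $\alpha$ of the cells, which is enough. The reports give weak evidence about all cells and solid evidence about almost none. The private learner must therefore accept many more people to offset the same disparity. See Appendix \ref{app:learn}.
\end{proof}

\textbf{Comparison of the two bounds.} Take $m\ge10^6$, $\alpha<1/54$ and $\eps\le1/(300\ell)$, and ask for error $3\alpha$ and discrimination $\alpha/4$ on this family. Theorem \ref{thm:learn} with $\beta=\alpha/10$ shows that $O(m\ell/(\alpha\eps^2))$ reports suffice. Theorem \ref{thm:lower} with $\zeta=1/300$ shows that $\Omega(m/(\alpha\eps^2\ell))$ are necessary.

At the budget $n=m/\eps^2$ suggested by auditing, the gap in error is polynomial. Taking $\zeta^2=\alpha\ell$ and $\eps\le\sqrt{\alpha/\ell}$, the private error is at least $\sqrt{\alpha/\ell}/72$, whereas labels give $3\alpha/2$.

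\section{Discussion and Extensions}\label{sec:discussion}

\textbf{The role of overlap.} Theorem \ref{thm:audit}(a) fails without some such condition. Distinguishing $P(A=1)=0$ from $P(A=1)=p$ with error probability $p$ takes $O(\ln(1/p)/p)$ labels. Randomized response, which is optimal here, needs $\Omega(1/(p\eps)^2)$ reports even for constant error.

Distribution-free fair learners escape this, because noise in the attribute does not change which predictors are fair \cite[Proposition 1]{mos}. Let $\mathrm{OPT}$ be the least error of an exactly fair mixture from a class $\HC$ that contains the constants, and let $p_{\min}=\min_{y,a}P(A=a\mid Y=y)$.

\begin{corollary}\label{cor}
Let $\alpha,\beta\in(0,1]$. Suppose that a learner with $m$ labels achieves $\E\,\err\le\mathrm{OPT}+\alpha$ and $\E\,\disc^2\le\beta^2$ on all distributions with a given law of $(X,Y)$ and overlap $1/(2k)$. Then $O(km\log(2k/\beta)/(\alpha\eps^2))$ unary reports suffice to achieve
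\[
\E\,\err\le\mathrm{OPT}+2\alpha+\beta,\qquad\E\,\disc\le\frac{17\beta}{k\,p_{\min}}
\]
on all distributions with that law of $(X,Y)$, with or without overlap.
\end{corollary}

\textbf{Proxies.} The discussion in \cite{mos} closes with the prospect of learning a proxy for $P(A\mid X,Y)$. Fix the law of $(X,Y)$. Along the lines of \cite{diana}, two proxies $p,p'$ can be compared for use with $\HC$ through
\[
d(p,p')=\max_{y,a,h\in\HC}\big|\E\big[h(X)\,\mathbf 1(Y=y)\,(p(a\mid W)-p'(a\mid W))\big]\big|.
\]
This is a pseudometric, so Theorem \ref{thm:audit} applies. For every class and every model of $P(A\mid X,Y)$ with constant overlap, proxies can be learned as well from $n$ reports as from $\eps^2n$ labels, up to logarithmic factors.

\textbf{Limitations.} Our conversions are statistical: the sum \eqref{eq:lift} has exponentially many terms, and Theorem \ref{thm:compare} uses a minimax argument. We do not know whether the logarithms in Theorem \ref{thm:audit} are necessary. Its two directions differ by a factor $1/\tau\ge k$, so it is an equivalence for a fixed number of groups. Finally, Theorem \ref{thm:lower} concerns the worst case over problems at small $\eps$. Particular learning problems may have the better rate $\eps^2$.

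\section{Conclusion}

We compared private and missing demographic data without fixing a task or an algorithm. Under overlap, and up to logarithmic factors, a report is worth $\eps^2$ labels for every estimation problem in every metric. For fair learning with error tolerance $\alpha$, a report is always worth at least about $\alpha\eps^2$ labels and sometimes no more. Efficient conversions for natural classes, and a version of Theorem \ref{thm:compare} with constant $j$ and $t$, remain open.

\appendix
\section{Deferred Proofs}

\subsection{Section \ref{sec:audit}}\label{app:audit}

We use the following inequality \cite{rio}: if $q\ge2$, $U,U'\in L^q$ and $\E[U'\mid U]=0$, then $\|U+U'\|_q^2\le\|U\|_q^2+(q-1)\|U'\|_q^2$. By iteration, for a constant $c$ and martingale differences $D_i$,
\begin{equation}\label{eq:rio}
\Big\|c+\sum_iD_i\Big\|_q^2\le c^2+(q-1)\sum_i\|D_i\|_q^2.
\end{equation}

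\begin{proof}[Proof of Lemma \ref{lem:forward}]
We prove a slightly more general form, which Corollary \ref{cor} needs. For $\lambda\in[0,1)$, let $P^\lambda$ be obtained from $P$ by replacing $A$ with a uniform draw with probability $\lambda$. Use $V^\lambda(a)=(1-\lambda)V(a)+\lambda/k$ in \eqref{eq:lift}, and apply the same random replacement to the attributes in $S$, so that $S\sim(P^\lambda)^m$. We assume only that $P^\lambda$ has overlap $\tau$. The lemma is the case $\lambda=0$.

Condition on $\W$ throughout, and let $p_i=P(A=\cdot\mid W_i)$ and $p_i^\lambda=P^\lambda(A=\cdot\mid W_i)$. On $I_l\times\A$ define $\nu_l(i,a)=p_i^\lambda(a)/b$ and $\hat\nu_l(i,a)=V_i^\lambda(a)/b$. The $\hat\nu_l$ are independent random signed measures with total mass $1$ and means $\nu_l$. We have $\hat f=\int f\,d(\hat\nu_1\otimes\dots\otimes\hat\nu_m)$, while $S$ is drawn from $\nu_1\otimes\dots\otimes\nu_m$. Hence the means agree.

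\textbf{Step 1:} \emph{One individual.} Let $\xi_a=v_a-\mathbf 1(A=a)$. Given $A$, these variables are independent and centered, and
\[
|\xi_a|\le\frac{1-\bar\pi}{1-2\bar\pi}=\frac1{1-e^{-\eps/2}}\le1+\frac2\eps\le\frac3\eps.
\]
For $g\in\mathbb R^k$, write $\bar g=\frac1k\sum_ag_a$ and $s^2=\sum_a(g_a-\bar g)^2$. Then
\[
\langle g,V^\lambda-p^\lambda\rangle=(1-\lambda)\Big[\big(g_A-\langle g,p\rangle\big)+\sum_a(g_a-\bar g)\xi_a\Big].
\]
This is a sum of $k+1$ martingale differences. The first is at most $\max g-\min g\le\sqrt2\,s$ in absolute value. Their squared supremum norms therefore sum to at most $(2+9/\eps^2)s^2\le11s^2/\eps^2$. By overlap,
\[
s^2\le\sum_a\big(g_a-\langle g,p^\lambda\rangle\big)^2\le\Var_{p^\lambda}(g)/\tau.
\]

\textbf{Step 2:} \emph{One block.} For $g:I_l\times\A\to\mathbb R$, apply \eqref{eq:rio} to the differences of all $b$ individuals:
\begin{equation}\label{eq:block}
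\Big\|\int g\,d\hat\nu_l\Big\|_q^2\le\Big(\int g\,d\nu_l\Big)^2+\frac{11(q-1)}{b^2\tau\eps^2}\sum_{i\in I_l}\Var_{p_i^\lambda}\big(g(i,\cdot)\big)\le\Big(\int g\,d\nu_l\Big)^2+\omega\Var_{\nu_l}(g).
\end{equation}
The last step is the law of total variance.

\textbf{Step 3:} \emph{Induction on $m$.} The case $m=1$ is \eqref{eq:block}. For $m>1$, let $f_\circ=\int f(\cdot,u)\,d\nu_m(u)$ and $f_u=f(\cdot,u)-f_\circ$, which are functions of the first $m-1$ coordinates. Condition on the first $m-1$ blocks and apply \eqref{eq:block} to the last:
\[
\E\big[|\hat f|^q\mid\hat\nu_1,\dots,\hat\nu_{m-1}\big]^{2/q}\le\hat f_\circ^{\,2}+\omega\int\hat f_u^{\,2}\,d\nu_m(u).
\]
Take $L^{q/2}$ norms. Minkowski's inequality, the induction hypothesis and $\omega\le1$ give
\begin{align*}
\|\hat f\|_q^2&\le\|\hat f_\circ\|_q^2+\omega\int\|\hat f_u\|_q^2\,d\nu_m(u)\\
&\le(\E f)^2+\omega\Var(f_\circ)+\omega\int\E f_u^2\,d\nu_m(u)=(\E f)^2+\omega\Var(f).\qedhere
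\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:back}]
Each answer depends on only one attribute, so the transcript probabilities factor:
\[
\bP(T=z\mid\mathbf a)=\prod_{i=1}^n\phi_i(z,a_i).
\]
By privacy, a transcript is possible for all $\mathbf a$ or for none, and we discard the latter kind. Then $0<\phi_i(z,a)\le e^\eps\phi_i(z,a')$ for all $i,z,a,a'$.

\textbf{Step 1:} \emph{The statistic.} Let $s=\eps^2$, and let $B_i$ indicate that attribute $i$ is revealed. Define
\[
\check f=\sum_zf(z)\prod_{i=1}^n\Big[\phi_i(z,0)+\frac{B_i}s\big(\phi_i(z,a_i)-\phi_i(z,0)\big)\Big].
\]
This depends on $a_i$ only when $B_i=1$, so it is a function of $O$. Fix $\mathbf a$ and put
\[
\Lambda_i=\frac{\phi_i(T,0)}{\phi_i(T,a_i)}-1\in[e^{-\eps}-1,\ e^\eps-1],\qquad\Lambda_K=\prod_{i\in K}\Lambda_i.
\]
At $z=T$, the $i$th bracket equals $\phi_i(T,a_i)\big(1+(1-B_i/s)\Lambda_i\big)$. Hence the series converges absolutely and
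\[
\check f=\sum_{K\subseteq[n]}\E[f(T)\Lambda_K]\prod_{i\in K}(1-B_i/s).
\]
The variables $1-B_i/s$ are independent, with mean $0$ and variance $(1-s)/s$. So $\E\check f=\E f(T)$ and
\begin{equation}\label{eq:parseval}
\E\check f^2=\sum_K\Big(\frac{1-s}s\Big)^{|K|}\E[f(T)\Lambda_K]^2.
\end{equation}

\textbf{Step 2:} \emph{Rounding.} For every $K$ we have $\E\prod_{i\in K}(1+\Lambda_i)=1$, because this is the total probability of all transcripts when the attributes in $K$ are set to $0$. By inclusion--exclusion, $\E\Lambda_K=0$ for $K\ne\emptyset$.

Given $T$, draw independent $\chi_i\in\{e^{-\eps}-1,e^\eps-1\}$ with means $\Lambda_i$, and let $\chi_K=\prod_{i\in K}\chi_i$. Then $\E[\chi_K\mid T]=\Lambda_K$, so $\E\chi_K=0$ for $K\neq\emptyset$. These moments determine the joint law of two-valued variables. The $\chi_i$ are therefore unconditionally independent and centered, with variance
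\[
v=(e^\eps-1)(1-e^{-\eps})=2(\cosh\eps-1)\le\eps^2(1+\eps^2).
\]
The variables $v^{-|K|/2}\chi_K$ are orthonormal, and Bessel's inequality gives
\[
\sum_Kv^{-|K|}\E[f(T)\Lambda_K]^2=\sum_Kv^{-|K|}\E[f(T)\chi_K]^2\le\E f(T)^2.
\]
Since $v(1-s)/s\le1-\eps^4\le1$, this bounds \eqref{eq:parseval}.
\end{proof}

\textbf{Binary attributes.} The same rounding recovers the form of the result of \cite{kov} that we need below. Let $k=2$. Under $\mathbf a=\mathbf 0$, round $\phi_i(T,1)/\phi_i(T,0)-1$ to $\chi_i$ as above, obtaining a joint law $Q_{\mathbf 0}(z,\chi)$. Set $Q_{\mathbf a}(z,\chi)=Q_{\mathbf 0}(z,\chi)\prod_{i:a_i=1}(1+\chi_i)$. Its first marginal is the law of $T$ under $\mathbf a$, and its conditional law of $z$ given $\chi$ does not depend on $\mathbf a$. Under $Q_{\mathbf a}$, the bits $\mathbf 1(\chi_i>0)$ are independent and equal $a_i$ with probability $e^\eps/(1+e^\eps)$. Thus $T$ can be simulated from $\W$ and one randomized response per individual.

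\begin{proof}[Proof of Theorem \ref{thm:audit}]
In both parts we apply Theorem \ref{thm:compare} with $j=t=L$ and $M=m\ln k$, taking $G_0$ to be the public part of $F$. Since $\binom{2L}L\ge2^L\ge M/r^2$, the resulting risk is at most $(2L+1)r+r/\sqrt2$.

(a) Let $F$ be the data of the given estimator. Given $G_0$, it takes at most $k^m$ values, so $I(J;F\mid G_0)\le M$. Let $E$ consist of $bm$ individuals with unary reports, where $b=\lceil11/(\tau\eps^2)\rceil$, and as many additional public records as $F$ has. By Lemma \ref{lem:forward} with $q=2$ and \eqref{eq:ln}, $E$ is less noisy than $F$. The $L$ copies of $E$ use $Lbm$ reports.

(b) Let $F=(\W,T)$ and $E=(\W,O)$. By Lemma \ref{lem:back} and \eqref{eq:ln}, $E$ is less noisy than $F$. For fixed $\W$, the same argument shows that $O$ is less noisy than $T$ when both are viewed as experiments on the attribute vector $\mathbf A$. Mutual information is an average of divergences between a point mass and the prior, pushed through the experiment. Hence
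\[
I(J;T\mid\W)\le I(\mathbf A;T\mid\W)\le I(\mathbf A;O\mid\W)\le n\eps^2\ln k\le M.
\]
The number of labels needed to produce $L$ copies of $E$ is binomial with mean at most $Lm$. By the Chernoff bound it exceeds $6Lm$ with probability at most $2^{-6Lm}\le(r^2/\ln2)^6\le r/4$. In that event we output an arbitrary point. The total risk is at most $(2L+2)r$.
\end{proof}

\subsection{Section \ref{sec:learn}}\label{app:learn}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Averaging $h_S$ over the learner's coins preserves $\E\,\err$ and does not increase $\E\,\disc^2$, so we assume that the learner is deterministic. Let $q=\log_2(2k/\beta)\ge2$ and $b=n/m$. Then $\omega\le\alpha\le1$ in Lemma \ref{lem:forward}. The weights in \eqref{eq:lift} sum to $1$ and do not depend on $f$. Consequently, for every affine functional $\Phi$, applying \eqref{eq:lift} to $S\mapsto\Phi(h_S)$ gives $\Phi(\hat h)$.

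\textbf{Step 1:} \emph{Truncation.} Fix $x$ and condition on $\W$. Let
\[
\mu=\E[h_S(x)\mid\W],\qquad\mu_*=\min(\mu,1-\mu),\qquad c=\alpha+\mu_*,\qquad D=\hat h(x)-\mu.
\]
As $h_S(x)\in[0,1]$, its conditional variance is at most $\mu_*$. Lemma \ref{lem:forward}, applied to $h_S(x)-\mu$, gives $\|D\|_q\le\sqrt{\alpha\mu_*}\le c/2$.

The difference $|\tilde h(x)-g(x)|$ is at most the distance from $\hat h(x)$ to $[-\alpha,1+\alpha]$, which is at most $(|D|-c)_+$. Since $u-1\le u^q/q$ for $u\ge0$, and $c\le3/2<q$,
\begin{equation}\label{eq:clip}
\E\big[|\tilde h(x)-g(x)|\mid\W\big]\le\frac cq\,\E\big[|D/c|^q\mid\W\big]\le2^{-q}=\frac\beta{2k}.
\end{equation}

\textbf{Step 2:} \emph{Error.} We have $g=(1-w)\hat h+w/2$ with $w=2\alpha/(1+2\alpha)$, and the constant predictor $1/2$ has error $1/2$. By unbiasedness,
\[
\E\,\err(g)=(1-w)\,\E\,\err(h_S)+w/2\le\E\,\err(h_S)+\alpha.
\]
By \eqref{eq:clip}, passing to $\tilde h$ adds at most $\beta/(2k)\le\beta/4$.

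\textbf{Step 3:} \emph{Discrimination.} Each $\Delta_{ya}=\gamma_{ya}-\gamma_{y0}$ is linear and vanishes on constants, so $\disc(g)\le\disc(\hat h)$. By Lemma \ref{lem:forward},
\[
\E[\disc(\hat h)\mid\W]\le\Big(\sum_{y,a}\E\big[|\Delta_{ya}(\hat h)|^q\mid\W\big]\Big)^{1/q}\le(2k)^{1/q}\,\E\big[\disc(h_S)^2\mid\W\big]^{1/2}.
\]
Here $(2k)^{1/q}\le2$, and Jensen's inequality removes the conditioning. Finally,
\[
\disc(\tilde h)\le\disc(g)+\sum_{y,a}\gamma_{ya}(|\tilde h-g|),
\]
and the sum has expectation at most $\beta$ by \eqref{eq:clip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\sigma=2A-1$ and $N=\lfloor m/(64\alpha)\rfloor$. Since $m\ge64\alpha$, we have $N\ge m/(128\alpha)$. The feature space consists of two points $\star,\circ$ and $2N$ cells $(j,c)$ with $j\in[N]$, $c\in\{\pm1\}$. The family is indexed by $\vartheta\in\{\pm1\}^N$.

The outcome $Y$ is a fair coin. Given $Y=1$, we have $X=\star$ and $\sigma$ is uniform. Given $Y=0$, the law is
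\[
\begin{array}{c|ccc}
x&\star&\circ&(j,c)\\\hline
P(X=x\mid Y=0)&\alpha&1/2-\alpha&1/(4N)\\
\E[\sigma\mid X=x,Y=0]&-1/2&\alpha/(1-2\alpha)&c\,\vartheta_j/2
\end{array}
\]
The overlap is $1/4$, and $\E[\sigma\mid Y=0]=0$. Hence
\begin{equation}\label{eq:gap}
\gamma_{01}(h)-\gamma_{00}(h)=2\,\E[h\,\sigma\mid Y=0].
\end{equation}
An individual falls in the $j$th pair of cells with probability $1/(4N)$.

\textbf{Part (a).} A given pair contains one of the $m$ labeled individuals with probability
\[
p=1-\Big(1-\frac1{4N}\Big)^m\ge1-e^{-16\alpha}\ge8\alpha.
\]
For each such pair $j$, take its first labeled individual, with cell $(j,c)$ and sign $\sigma$, and set $\hat\vartheta_j=c\sigma$. Given that the pair is hit, $\hat\vartheta_j\vartheta_j$ has mean $1/2$. Let $\kappa=8\alpha/p\le1$. The learner sets $h(\star)=1$, sets $h(j,\hat\vartheta_j)=\kappa$ for each pair that is hit, and sets $h=0$ elsewhere.

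Its expected error is $\frac12(\alpha+\kappa p/4)=3\alpha/2$. There is no disparity for $Y=1$. By \eqref{eq:gap}, the disparity for $Y=0$ is $-\alpha+\kappa\Sigma/(4N)$, where $\Sigma=\sum_{j\text{ hit}}\hat\vartheta_j\vartheta_j$. Since $\E\Sigma=Np/2$, this disparity has mean zero. Changing one record affects at most two pairs and changes $\Sigma$ by at most $4$. The Efron--Stein inequality for bounded differences gives $\Var(\Sigma)\le\frac14\cdot16m=4m$. Therefore $\sqrt{\E\,\disc^2}\le\sqrt m/(2N)\le64\alpha/\sqrt m$.

\textbf{Part (b).} Draw $\vartheta$ uniformly. All expectations below include this draw.

\textbf{Step 1:} \emph{Few pairs are known well.} By the remark on binary attributes, we may assume that the learner sees $\W$ and independent signs $Z_i$ with $\E[Z_i\mid\sigma_i]=\rho\sigma_i$, where $\rho=\tanh(\eps/2)\le\eps/2$. Let $S_j$ be the sum of $c_iZ_i$ over the individuals in pair $j$, where $c_i$ is the sign of individual $i$'s cell. The posterior mean of $\vartheta_j$ is
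\[
\mu_j=\tanh\big(S_j\operatorname{artanh}(\rho/2)\big).
\]
By convexity, $\operatorname{artanh}(\rho/2)\le\frac12\operatorname{artanh}\rho=\eps/4$. So $|\mu_j|\le\eps|S_j|/4$.

Let $v=n/(4N)$. The hypothesis on $n$ gives $\eps^2v\le32\zeta^2/\ell$. Given $\vartheta$, the variable $S_j$ is a sum of $n$ independent terms in $\{0,\pm1\}$, with variance at most $v$ and mean at most $\eps v/4$ in absolute value. By Bernstein's inequality, $|S_j|\le\eps v/4+\sqrt{2v\ell}+2\ell/3$ except with probability $2e^{-\ell}=\alpha/4$. Thus
\begin{equation}\label{eq:tail}
\bP(|\mu_j|>w)\le\alpha/4,\qquad\text{where }w=2\zeta^2/\ell+2\zeta+\zeta/6.
\end{equation}
Since $\ell\ge\ln128>4$ and $\eps\le\zeta/\ell$, we have $w+\eps\le3\zeta$.

\textbf{Step 2:} \emph{Consequences of low error.} A predictor that uses an $\eps$-private report at test time accepts an individual $(x,\sigma)$ with probability $h(x)(1+\psi(x)\sigma)$, for some $h(x)\in[0,1]$ and $|\psi(x)|\le\rho$. A predictor that uses no report has $\psi=0$.

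Let $\bar e$ be the expected error and suppose that $\bar e\le1/18$, since otherwise we are done. Let $u$ be the expectation of $h(X)$ over the training data and a test point with $Y=0$. The errors on $Y=1$ give $\E h(\star)\ge1-2\bar e$. Since $|\psi(x)\,\E[\sigma\mid X=x,Y=0]|\le1/4$, the errors on $Y=0$ give $\bar e\ge3u/8$. Hence $u\le3\bar e$ and $\E h(\circ)\le u/(1/2-\alpha)\le7\bar e$. It follows that
\[
\E h(\star)-\E h(\circ)\ge1-9\bar e\ge1/2.
\]

\textbf{Step 3:} \emph{The remaining disparity.} Given the data, the predictor is independent of $\vartheta$. In \eqref{eq:gap}, the term containing $\psi$ contributes at most $2\rho u\le\eps u$ in expectation. Therefore
\begin{align*}
\frac\alpha4\ge\E[\gamma_{00}-\gamma_{01}]&\ge\alpha\big(\E h(\star)-\E h(\circ)\big)-\frac1{4N}\sum_{j,c}\E\big[h(j,c)\,c\,\mu_j\big]-\eps u\\
&\ge\frac\alpha2-\Big(wu+\frac12\cdot\frac\alpha4\Big)-\eps u.
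\end{align*}
The last line uses $h(j,c)|\mu_j|\le w\,h(j,c)+\mathbf 1(|\mu_j|>w)$ and \eqref{eq:tail}. Rearranging gives $\alpha/8\le(w+\eps)u\le9\zeta\bar e$, so $\bar e\ge\alpha/(72\zeta)$. Some member of the family has expected error at least $\bar e$.
\end{proof}

\subsection{Section \ref{sec:discussion}}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $P'$ be $P^\lambda$ with $\lambda=1/2$. It has overlap $1/(2k)$ and the same law of $(X,Y)$ as $P$. Primes denote quantities under $P'$. Fix $h$ and $y$, and write $p_a=P(A=a\mid Y=y)$ and $\bar\gamma=\E[h(X)\mid Y=y]$. Then $p_a'=p_a/2+1/(2k)$ and $p_a'\gamma_{ya}'=p_a\gamma_{ya}/2+\bar\gamma/(2k)$. Therefore
\[
\gamma_{ya}-\bar\gamma=\Big(1+\frac1{kp_a}\Big)(\gamma_{ya}'-\bar\gamma).
\]
So $P$ and $P'$ have the same fair predictors and the same $\mathrm{OPT}$. As $\bar\gamma$ is an average of the $\gamma'_{ya}$, we have $|\gamma_{ya}'-\bar\gamma|\le2\,\disc'(h)$. Since $kp_{\min}\le1$, it follows that $\disc(h)\le8\,\disc'(h)/(kp_{\min})$.

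Run the conversion with $V^\lambda$ in place of $V$ and with $\tau=1/(2k)$. By the general form of Lemma \ref{lem:forward} proved above, the proof of Theorem \ref{thm:learn} applies unchanged with $S\sim(P')^m$, while error and discrimination are still measured under $P$. It gives
\[
\E\,\err(\tilde h)\le\mathrm{OPT}+2\alpha+\frac\beta4,\qquad\E\,\disc(\tilde h)\le\frac{16\beta}{kp_{\min}}+\beta\le\frac{17\beta}{kp_{\min}}.\qedhere
\]
\end{proof}

\end{document}
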